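# Matrix and Operator Scaling Without the Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order algorithms for matrix and operator scaling keep each Newton step inside a box, or control it with a barrier or a regularizer. We show that when the prescribed marginals are integers, as in the doubly stochastic case, the Newton step controls itself. The spread of its entries (or eigenvalues) is at most $n-1+\lambda^2$, where $\lambda$ is the Newton decrement, however ill-conditioned the Hessian is.

As a consequence, the ordinary damped Newton method scales a matrix with polynomially bounded entries to doubly stochastic form in $O(n\log(n/\varepsilon))$ steps. After a correction for curvature, the same method solves *operator scaling* with $O(n\log(n/\varepsilon))$ linear systems. The best previous guarantees for operator scaling, from trust-region and interior-point methods, are of order at least $n^{3/2}\log^2(1/\varepsilon)$ steps in the worst case. We also obtain a tight bound on the condition number of operator scalings, and show that no method with bounded steps is faster.

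## 1 Introduction

In *matrix scaling* we are given a non-negative $d\times n$ matrix $A$ and positive integer vectors $r,c$. We wish to multiply the rows and columns by positive numbers so that their sums become $r$ and $c$. This amounts to minimizing the convex function
$$\textstyle\sum_i r_i\log\big(\sum_j A_{ij}e^{x_j}\big)-c^\top x .$$
In *operator scaling* we are given $n\times n$ matrices $A_1,\dots,A_m$. We seek invertible $L,Y$ such that $B_k=LA_kY$ satisfy $\sum_k B_kB_k^*=\sum_k B_k^*B_k=I$. This amounts to minimizing $\log\det(\sum_k A_kXA_k^*)-\log\det X$ over $X\succ0$.

We treat both problems at once. Let $X=\mathrm{diag}(X_1,\dots,X_p)$ be an $n\times n$ positive definite matrix with a fixed block structure, and let
$$f(X)\stackrel{\rm def}{=}\sum_i r_i\log\det T_i(X)-\sum_j c_j\log\det X_j,\qquad T_i(X)=\sum_{k=1}^m A_{i,k}XA_{i,k}^* . \tag{1.1}$$
Here $r_i,c_j$ are positive integers and $T_i(I)\succ0$. We assume that $\sum_i r_i\dim T_i(I)=\sum_j c_j\dim X_j$, and call this number $h$. Matrix scaling is the case in which all blocks and all $T_i(X)$ are $1\times1$. Operator scaling has one block and one map. One block and several maps give Brascamp–Lieb constants with rational exponents.

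Allen-Zhu, Li, Oliveira and Wigderson [2] note that the matrix objective is not self-concordant, so the standard theory of Newton's method does not cover it. They minimize the quadratic model over an $\ell_\infty$ box instead, and most of their work goes into that subproblem. Inside their fastest subroutine [2, Lemma H.1] they use a fact about integer marginals: if the gradient summed over a set of columns is less than $1/2$ in absolute value, then it is at most twice the weight of that cut in the Hessian.

This fact suggests a question. *When the marginals are integers, is the box needed at all?*

### 1.1 History and Prior Work

**Matrix scaling.** Box-constrained Newton methods are due to [2] and to Cohen, Mądry, Tsipras and Vladu [7]. The problem can now be solved in almost-linear time by flow algorithms [6]. Newton-type methods are also used in practice [4, 16], with local convergence guarantees.

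For functions whose third derivative is controlled by the second [3], damped Newton steps converge [20]. However, the known global rates can be exponential in the diameter of the problem, unless a trust region or a regularizer is added [8, 14]. We know of no published polynomial bound for the unregularized method.

**Operator scaling.** Alternating normalization [10, 11] takes a number of steps polynomial in $1/\varepsilon$. Logarithmic dependence was first achieved by Allen-Zhu, Garg, Li, Oliveira and Wigderson [1], using a geodesic version of the box. The best bounds we know are for the trust-region method of Bürgisser et al. [5] and the interior-point method of Hirai, Nieuwboer and Walter [13].

Both bounds are $R_0$ times a factor logarithmic in $1/\varepsilon$, where $R_0$ is the Riemannian (Frobenius) distance to an accurate solution; see [13, Section 1.4]. For integer entries bounded by $M$, this distance can be $\Omega(n^{3/2}\log(M/\varepsilon))$ (Proposition 6.1).

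| Method | Number of steps | One step |
|---|---|---|
| alternating [10, 11] | $\mathsf{poly}(n,\log M,1/\varepsilon)$ | normalization |
| geodesic box [1] | $\mathsf{poly}(n,\log M,\log\frac1\varepsilon)$ | quadratic program over a spectral-norm ball |
| trust region [5] | $R_0\cdot\log\frac{\mathsf{poly}}{\varepsilon}$ | quadratic program over a Frobenius ball |
| interior point [13] | $R_0\cdot\log\frac{\mathsf{poly}}{\varepsilon}$ | linear system |
| `Newton` (this paper) | $O(n\log\frac{nM}{\varepsilon})$ | linear system |

Table 1: Operator scaling with $m\le n^2$ integer matrices. In the worst case $R_0=\Omega(n^{3/2}\log\frac M\varepsilon)$.

### 1.2 Our Improvements Over Known Results

An *$\varepsilon$-scaling* has exact row marginals, and its column marginals have error at most $\varepsilon$ in $\ell_1$ (for operators, in trace norm). We write $\kappa$ for the condition number and $\Delta=f(I)-\inf f$, which we assume is finite.

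**Theorem 1.1** (main). *For $\varepsilon\in(0,1]$, the algorithm* `Newton` *returns an $\varepsilon$-scaling $X$ after*
$$K\le 8\Delta+8n\log(2h/\varepsilon)+1$$
*steps, each of which solves one linear system. Moreover, $\log\kappa(X)\le K/4$ and $f(X)-\inf f\le 2n\varepsilon$.*

We draw three conclusions.

- **Operator scaling** takes $O(n\log(mnM/\varepsilon))$ linear systems. This improves the worst-case guarantees of [5, 13] by a factor of order $\sqrt n\log(1/\varepsilon)$ when $\varepsilon\le 1/(mn)$. The second factor matters for orbit-closure intersection [1], where $\varepsilon$ is exponentially small.
- **Operator scalings** exist with $\log\kappa(X)=O(n\log(mnM/\varepsilon))$, and this is tight. It is the non-commutative analogue of [2, Lemma 3.3]. The weight-margin argument of [5] gives $n^{3/2}$ in place of $n$. (Our bound could also be inserted into [1], but each step there would still have a semidefinite constraint.)
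- **For matrices**, `Newton` is the ordinary damped Newton method. It takes $O(n\log\frac{n}{\nu\varepsilon})$ steps in the doubly stochastic case, when the non-zero entries lie in $[\nu,1]$. This is a result about Newton's method, and does not improve the running time of [6].

We also prove a weaker polynomial bound for the textbook geodesic Newton method with line search. Finally, we identify what the box does provide. When the scaling factors are polynomially bounded, box methods take polylogarithmically many steps, while bounded steps along Newton directions can take $\Omega(n)$.

**Our Approaches.** The proof has three parts.

INTEGRALITY. We sharpen the cut inequality of [2], extend it to projections, and apply it to the level sets of the Newton direction. This bounds the direction independently of the input entries. Bounds of a similar nature are known for weighted least squares [19].

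A POTENTIAL. A damped step decreases both $f$ and the $\ell_1$ norm of the gradient. Tracking the residual of a damped Newton method is a familiar idea; see for instance [15]. Our bound on the direction shows that $f+n\log\|\nabla f\|_1$ drops by a constant in every step.

CURVATURE. For operators, curvature adds an error to the gradient that can exceed the progress of the step. We remove it by adding to the Hessian an explicit term built from the current gradient. This term is the Hessian of a Busemann function. Such functions were used to encode prescribed marginals by Franks [9] and Hirai [12].

### 1.3 Roadmap

Section 2 computes derivatives, and Section 3 bounds the Newton direction. Section 4 presents the algorithm and proves Theorem 1.1. Section 5 treats line search, and Section 6 gives lower bounds. We count exact arithmetic operations and spectral decompositions; Section 7 shows that the linear systems may be solved approximately. The longer proofs are in the appendix.

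## 2 Notations and Preliminaries

Let $\mathcal S$ be the real space of Hermitian matrices with the block structure of $X$, with inner product $\langle U,U'\rangle=\mathrm{tr}(UU')$. Let $C\in\mathcal S$ equal $c_jI$ on block $j$. We write $\|\cdot\|_1$ for the trace norm, and $\mathrm{osc}(U)$ for the largest minus the smallest eigenvalue of $U$. Shifting $U$ by a multiple of $I$ shows that
$$\|[U,Z]\|_1\le \mathrm{osc}(U)\|Z\|_1,\qquad |\langle g,U\rangle|\le\tfrac12\mathrm{osc}(U)\|g\|_1\quad\text{if }\mathrm{tr}\,g=0. \tag{2.1}$$

We represent a point as $X=YY^*$ with $Y$ block diagonal. The *scaled maps*
$$\Phi_i(Z)=T_i(X)^{-1/2}\,T_i(YZY^*)\,T_i(X)^{-1/2}$$
are positive and satisfy $\Phi_i(I)=I$. For $U\in\mathcal S$, put
$$F(U)\stackrel{\rm def}{=}f(Ye^UY^*)-f(X)=\sum_i r_i\log\det\Phi_i(e^U)-\langle C,U\rangle .$$
Let $g\in\mathcal S$ and $\mathbf H$ be the gradient and Hessian of $F$ at $0$. We view $\mathbf H$ both as a bilinear form and as an operator on $\mathcal S$. Expanding $F$ gives
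$$g=\sum_i r_i\Phi_i^*(I)-C,\qquad \mathbf H(U,U)=\sum_i r_i\,\mathrm{tr}\big(\Phi_i(U^2)-\Phi_i(U)^2\big), \tag{2.2}$$
where $\Phi_i^*$ is the adjoint of $\Phi_i$ as a map on $\mathcal S$. In particular $\mathrm{tr}\,g=0$ and $\|g\|_1\le2h$.

**Definition 2.1.** *$X$ is an $\varepsilon$-scaling if $\|g\|_1\le\varepsilon$.*

For matrices, $X=\mathrm{diag}(e^x)$, and $g$ lists the errors in the column sums after the rows are normalized.

All the derivatives we need come from the following computation.

**Lemma 2.2** (moving subspace). *Let $D$ be Hermitian and $V$ an isometry. Let $P=P(s)$ be the orthogonal projection onto the range of $e^{sD/2}V$. Put $N=(I-P)DP$ and $\varphi(s)=\log\det(V^*e^{sD}V)$. Then:*

*(a) $\varphi'=\mathrm{tr}(PD)$, $\;P'=\frac12(N+N^*)$, and $\varphi''=\|N\|_F^2=\frac12\|[D,P]\|_F^2$.*

*(b) $P''=\frac14[D,[D,P]]+NN^*-N^*N$.*

*(c) $|\varphi'''|\le\mathrm{osc}(D)\,\varphi''$.*

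For an orthogonal projection $P$, define the positive semidefinite form
$$\mathbf B_P(U,U')=\tfrac12\mathrm{Re}\,\mathrm{tr}\big([U,P]^*[U',P]\big).$$
Write $\widehat U=I_m\otimes U$. Let $\rho$ be the adjoint of $U\mapsto\widehat U$, that is, the partial trace followed by restriction to the diagonal blocks. The map $\rho$ does not increase the trace norm, and $\rho([\widehat U,Z])=[U,\rho(Z)]$ for $U\in\mathcal S$.

**Proposition 2.3.** *At every $Y$ there are isometries $V_i$ with $\Phi_i(Z)=V_i^*\widehat ZV_i$. For $\delta\in\mathcal S$, let $P_i(s)$ be the projections of Lemma 2.2 for $V=V_i$ and $D=\widehat\delta$, and let $P_i=P_i(0)$. Then:*

*(a) The gradient at $Ye^{s\delta/2}$ is $g_s=\sum_i r_i\rho(P_i(s))-C$, and $g'_0=\mathbf H\delta$.*

*(b) $\mathbf H(U,U')=\sum_i r_i\mathbf B_{P_i}(\widehat U,\widehat{U'})$.*

*(c) If $\inf f>-\infty$, then $g$ is orthogonal to $\ker\mathbf H$.*

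## 3 A Bound on the Newton Direction

**High-Level Intuition.** For matrices, $\mathbf H$ is a Laplacian, and the Newton direction is the vector of voltages that routes the gradient. A large gap between consecutive voltages means that a cut carries far more current than its conductance. Integrality allows this only if the current is at least about $1$. In that case the gap is paid for by the energy $\lambda^2$.

**Lemma 3.1** (integrality). *Let $S\in\mathcal S$ be a projection and $y=-\langle g,S\rangle$. There is an integer-valued random variable $Z$ with mean $y$ and variance $\mathbf H(S,S)$, such that $F(aS)=\log\mathbb E\,e^{-aZ}$ for all real $a$. In particular,*
$$\mathbf H(S,S)\ge y-y^2 .$$

*Proof.* List the eigenvalues $\theta\in[0,1]$ of all the $\Phi_i(S)$, repeating those of $\Phi_i(S)$ exactly $r_i$ times. Since $e^{aS}=I+(e^a-1)S$,
$$F(aS)=\sum_\theta\log(1-\theta+\theta e^a)-a\langle C,S\rangle .$$
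The number $\langle C,S\rangle$ is an integer. Let $Z$ be this number minus a sum of independent Bernoulli variables with means $\theta$. This gives the formula for $F(aS)$, and differentiating at $0$ gives the mean and variance. The last claim is $\mathbb E[Z(Z-1)]\ge0$. ∎

We call $\mathbf M=\mathbf H+\sum_k\beta_k\mathbf B_{\Pi_k}$ an *augmented Hessian* if $\beta_k\ge0$ and the $\Pi_k\in\mathcal S$ are projections. This includes $\mathbf M=\mathbf H$. If $S\preceq S'$ are projections in $\mathcal S$, then
$$\mathbf M(S,S')\ge0. \tag{3.1}$$
Indeed, in a common eigenbasis of the two projections, each form $\mathbf B_P$ evaluates to $\frac12\sum_{j,l}(s_j-s_l)(s'_j-s'_l)|P_{jl}|^2$, and every term is non-negative.

**Lemma 3.2** (step bound). *Let $\mathbf M$ be an augmented Hessian and $\mu\ge0$. Put $\delta=-(\mathbf M+\mu\,\mathrm{Id})^+g$ and $\lambda^2=-\langle g,\delta\rangle$. Then*
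$$\mathrm{osc}(\delta)\le n-1+\lambda^2 .$$

*Proof.* By Proposition 2.3(c), $(\mathbf M+\mu\,\mathrm{Id})\delta=-g$. Also $\mathrm{tr}\,\delta=0$, since $I\in\ker\mathbf M$ and $\mathrm{tr}\,g=0$. Write
$$\delta=a_0I+\sum_{l=1}^qa_lS_l,\qquad q\le n-1,$$
where $a_1,\dots,a_q>0$ are the gaps between consecutive distinct eigenvalues, and $S_l\in\mathcal S$ projects onto the eigenvectors above the $l$-th gap. Since $\delta$ is traceless, $\langle\delta,S_l\rangle>0$.

Let $y_l=-\langle g,S_l\rangle$. By (3.1),
$$y_l=\mathbf M(\delta,S_l)+\mu\langle\delta,S_l\rangle\ \ge\ a_l\mathbf M(S_l,S_l)+\mu\langle\delta,S_l\rangle .$$
We claim that $y_l>0$. This is clear if $\mu>0$. If $\mu=0$ and $y_l=0$, then $S_l\in\ker\mathbf M$. But $\delta$ is orthogonal to $\ker \mathbf M$, which contradicts $\langle\delta,S_l\rangle>0$.

Lemma 3.1 now gives $y_l\ge a_l(y_l-y_l^2)$, that is, $a_l\le1+a_ly_l$. Sum over $l$, using $\sum_la_l=\mathrm{osc}(\delta)$ and $\sum_la_ly_l=\lambda^2$. ∎

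*Remark 3.3.* For a positive upper bidiagonal matrix with $r=c=\mathbb 1$, equality holds at every point. If $p_j$ is the scaled entry $(j,j+1)$, then $\delta_j-\delta_{j+1}=1/(1-p_j)$ and $\lambda^2=\sum_jp_j/(1-p_j)$.

## 4 A Newton Method Without a Box

**High-Level Intuition.** Let $R=\mathrm{osc}(\delta)$ and take a step of size $t\approx1/R$. To first order, the gradient is multiplied by $1-t$. By Lemma 2.2(b), there are two second-order errors.

The first has trace norm $O(t^2\lambda^2)$. By (2.1) this is $O(t^2R\|g\|_1)$, a small fraction of the gain $t\|g\|_1$.

The second is $\frac18t^2[\delta,[\delta,g]]$. It vanishes for matrices. For operators it can be as large as a constant times $\|g\|_1$, which is far more than the gain.

The second error is proportional to the current gradient. We therefore add to $f$ a convex function whose gradient at the current point is $-g$, and follow the gradient of the sum, which starts at zero. The added function has a gradient with *constant spectrum*, so subtracting it again only rotates $g$.

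### 4.1 The Curvature Correction

**Definition 4.1.** *Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $g$, with an orthonormal eigenbasis that respects the blocks. In this basis, define*
$$(\mathbf KU)_{jl}=\tfrac12|\gamma_j-\gamma_l|\,U_{jl}.$$

Let $\Pi_k$ project onto the first $k$ basis vectors, and let $\beta_k=\gamma_{k+1}-\gamma_k$. Comparing entries shows that
$$\mathbf K=\sum_{k=1}^{n-1}\beta_k\mathbf B_{\Pi_k},\qquad -g=\sum_{k=1}^{n-1}\beta_k\Pi_k-\gamma_nI . \tag{4.1}$$
Thus $\mathbf H+\mathbf K$ is an augmented Hessian. For matrix scaling every $U$ is diagonal, so $\mathbf K=0$.

---

**Algorithm 1** `Newton`$(f,\varepsilon)$

1. $Y\leftarrow I$.
2. **while** $\|g\|_1>\varepsilon$ **do**
3. &emsp; $\delta\leftarrow-(\mathbf H+\mathbf K)^+g$ and $t\leftarrow\dfrac1{4(1+\mathrm{osc}(\delta))}$;
4. &emsp; $Y\leftarrow Ye^{t\delta/2}$. &emsp; ⋄ *for matrices, $x\leftarrow x+t\delta$*
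5. **return** $X=YY^*$.

---

The next lemma describes one step. The residual $e$ is zero in Algorithm 1, and is needed only in Section 7.

**Lemma 4.2** (one step). *Let $\delta\in\mathcal S$, $\lambda^2=-\langle g,\delta\rangle$ and $t=1/(4(1+\mathrm{osc}(\delta)))$.*

*(a) If $\mathbf H(\delta,\delta)\le\lambda^2$, then $F(t\delta)\le-t\lambda^2/2$.*

*(b) If $(\mathbf H+\mathbf K)(\delta,\delta)\le\lambda^2$ and $e=(\mathbf H+\mathbf K)\delta+g$, then the gradient $g_t$ at $Ye^{t\delta/2}$ satisfies*
$$\|g_t\|_1\le(1-t/2)\|g\|_1+2t\|e\|_1 .$$

### 4.2 Complexity Statements

*Proof of Theorem 1.1.* Consider the potential
$$\Psi=f+n\log\|g\|_1 .$$
By Lemma 4.2 and then Lemma 3.2, each step decreases $\Psi$ by at least
$$\tfrac t2(\lambda^2+n)\ \ge\ \tfrac t2(1+\mathrm{osc}(\delta))=\tfrac18 .$$
Initially $\Psi\le f(I)+n\log(2h)$. As long as the algorithm has not stopped, $\Psi>\inf f+n\log\varepsilon$. This bounds $K$.

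Each factor $e^{t\delta/2}$ has condition number at most $e^{1/8}$, so $\kappa(X)\le e^{K/4}$.

It remains to bound the objective. Continue the iteration indefinitely from the output, with values $f_k$ and gradient norms $\Gamma_k\le\varepsilon\le1$. By Lemma 3.2 and (2.1), $\mathrm{osc}(\delta)\le n-1+\frac12\mathrm{osc}(\delta)$. Hence $\mathrm{osc}(\delta)\le2(n-1)$ and $t\ge1/(8n)$, so $\Gamma_k$ decays geometrically. Convexity along the step, (2.1) and Lemma 4.2(b) give
$$f_k-f_{k+1}\le t\lambda^2\le(n-1)\,t\,\Gamma_k\le2(n-1)(\Gamma_k-\Gamma_{k+1}).$$
Therefore $f(X)-\lim_k f_k\le2n\varepsilon$.

Finally, any fixed $X'$ can be written as $Y_ke^{U_k}Y_k^*$ with $\mathrm{osc}(U_k)=O(k)$. By convexity, $f_k-f(X')\le\frac12\mathrm{osc}(U_k)\Gamma_k$, which tends to $0$. So $\lim_k f_k=\inf f$. ∎

Inequalities that bound the objective by the marginal error were known before [10, 17]. We included the argument to keep the proof self-contained.

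**Corollary 4.3** (operator scaling). *Let $A_1,\dots,A_m\in\mathbb Z^{n\times n}$ have entries of absolute value at most $M$, and suppose $\inf f>-\infty$. Then* `Newton` *takes $O(n\log(mnM/\varepsilon))$ steps, and its output satisfies $\log\kappa(X)=O(n\log(mnM/\varepsilon))$.*

*Proof.* By the AM–GM inequality, $f(I)\le n\log(mnM^2)$. Garg, Gurvits, Oliveira and Wigderson [10] prove that for integer matrices the capacity $\exp(\inf f)$ is either $0$ or at least $n^{-2n}$. Hence $\Delta=O(n\log(mnM))$. ∎

For $m\le n^2$, forming (2.2) and solving the system takes $\widetilde O(n^{2\omega})$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. A step also uses $O(1)$ spectral decompositions of order $n$. The total is $\widetilde O(n^{2\omega+1}\log(M/\varepsilon))$.

**Corollary 4.4** (matrix scaling). *Let $A$ be asymptotically $(r,c)$-scalable, with non-zero entries in $[\nu,1]$. Then the damped Newton method takes $O(h\log(n/\nu)+n\log(h/\varepsilon))$ steps.*

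*Proof.* The initial objective is at most $h\log n$. A limit of scalings gives a matrix $B$ with marginals $r,c$, supported inside the support of $A$. For each row,
$$\log\sum_jA_{ij}e^{x_j}\ge\log\nu+\sum_j\frac{B_{ij}}{r_i}\,x_j .$$
Summing with weights $r_i$ gives $\inf f\ge h\log\nu$. ∎

## 5 Newton's Method with Line Search

Without the correction $\mathbf K$, or with longer steps, we lose control of $\|g\|_1$. Integrality still gives a polynomial bound, because the decrement controls the objective.

**Lemma 5.1.** *Let $\lambda^2=\langle g,\mathbf H^+g\rangle$. If $\lambda^2\le1/4$, then $f(X)-\inf f\le4n\lambda^2$.*

**Theorem 5.2.** *Starting at $I$, move in each step along $\delta=-\mathbf H^+g$, with any step size that decreases $f$ at least as much as $t=1/(4(1+\mathrm{osc}(\delta)))$ does. Then $f(X)-\inf f\le\varepsilon$ after $O(n\Delta+n^2\log(2n/\varepsilon))$ steps.*

*Proof.* By Lemmas 3.2 and 4.2(a), a step decreases $f$ by at least $\lambda^2/(8(n+\lambda^2))$. If $\lambda^2>1/4$, this is at least $1/(40n)$, so there are at most $40n\Delta$ such steps. Otherwise, Lemma 5.1 shows that $f-\inf f$ is at most $n$, and that it shrinks by a factor $1-1/(40n^2)$. ∎

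## 6 Lower Bounds

The first example shows that both bounds in Corollary 4.3 are tight. Its diagonal version is the triangular example mentioned in [2, Section 3].

**Proposition 6.1.** *Consider the operator given by the matrix units $E_{jj}$ for $j\le n$, and $ME_{j,j+1}$ for $j<n$. For $\varepsilon\le1/2$, every $\varepsilon$-scaling $X$ satisfies*
$$\log\kappa(X)\ge(n-1)\log\frac{M^2}\varepsilon,\qquad \|\log X\|_F\ge\sqrt{\frac{n^3-n}{12}}\,\log\frac{M^2}{\varepsilon}-\sqrt n\log3 .$$

Hence any method that starts at $I$ and makes updates $Y\leftarrow Ye^{U/2}$ with $\mathrm{osc}(U)=O(1)$ needs $\Omega(n\log(M/\varepsilon))$ steps. This matches Corollary 4.3 whenever $M/\varepsilon\ge n^{\Omega(1)}$. The second inequality is the lower bound on $R_0$ used in Table 1.

The second example shows that the box is useful when the scaling factors are small.

**Proposition 6.2.** *Fix a constant $b>0$, and let $n$ be a large multiple of $3$. There is an $n\times n$ matrix, exactly scalable to doubly stochastic form, whose non-zero entries and scaling factors lie in $[n^{-O(1)},n^{O(1)}]$, with the following property. Every iteration $x\leftarrow x+t\delta$ from $x=0$, along Newton directions with $t>0$ and $\|t\delta\|_\infty\le b$, needs at least $n/3$ steps to reach $\|g\|_1\le1/2$.*

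On this matrix the methods of [2, 7] use polylogarithmically many box steps.

## 7 Discussion on Numerical Issues

The operator $\mathbf H+\mathbf K$ can be exponentially ill-conditioned. This can be avoided at no asymptotic cost. Put
$$\mu=\frac{\|g\|_1}{32n^2},\qquad \delta=-(\mathbf H+\mathbf K+\mu\,\mathrm{Id})^{-1}g .$$
Lemma 3.2 applies, and Lemma 4.2 applies with $e=-\mu\delta$. Since $\delta$ is traceless, $\|\delta\|_1\le n\,\mathrm{osc}(\delta)$, and so $2t\|e\|_1\le\|g\|_1/(64n)$. Hence $\Psi$ still drops by at least $\frac18-\frac1{64}>\frac1{10}$ per step. The system now has condition number $O(hn^2/\varepsilon)$.

For $U$ of spectral norm at most $1$, the objective and the gradient at $Ye^{U/2}$ are $O(h)$-Lipschitz functions of $U$. So it suffices to compute $\delta$ with error $\varepsilon/\mathsf{poly}(h)$. With this error, either the step reaches $\|g\|_1\le\varepsilon$, or $\Psi$ drops by at least $\frac1{20}$.

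For matrices, $\mathbf H+\mu\,\mathrm{Id}$ is a Schur complement of a diagonally dominant matrix on the bipartite graph of $A$. A step then takes nearly linear time [18].

We have not analyzed the bit-length needed to store $Y$ in the operator case. Also, $\Delta$ can grow linearly with $h$, so our bounds are not polynomial for marginals written in binary.

# Appendix

## A Missing Details for Section 2

*Proof of Lemma 2.2.* Let $W=e^{sD/2}V$ and $Q=I-P$. Then $P=W(W^*W)^{-1}W^*$, $W'=\frac12DW$ and $(W^*W)'=W^*DW$. Hence $\varphi'=\mathrm{tr}(PD)$ and
$$P'=\tfrac12(DP+PD)-PDP=\tfrac12(N+N^*).$$
It follows that $\varphi''=\mathrm{tr}(P'D)=\|N\|_F^2$. Since $[D,P]=N-N^*$, this proves (a).

For (b), put $J=QDN-NDP$ and $E=NN^*-N^*N$. Note that $N^*DP=PDN=N^*N$ and $QDN^*=NDQ=NN^*$. Therefore
$$N'=-P'DP+QDP'=\tfrac12(J+E),\qquad [D,N]=J-E .$$
The first identity gives $P''=\frac14(J+J^*)+\frac12E$. The second gives
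$$[D,[D,P]]=[D,N]+[D,N]^*=J+J^*-2E .$$
Together they prove (b).

For (c), we have $\varphi'''=\mathrm{tr}(P''D)=\mathrm{tr}(ED)$. The matrices $NN^*$ and $N^*N$ are positive semidefinite, and both have trace $\varphi''$. Hence $|\mathrm{tr}(ED)|\le\mathrm{osc}(D)\varphi''$. ∎

*Proof of Proposition 2.3.* Let $V_i$ be the vertical stack of the matrices $Y^*A_{i,k}^*T_i(X)^{-1/2}$ for $k=1,\dots,m$. Then $V_i^*\widehat ZV_i=\Phi_i(Z)$, so $V_i$ is an isometry and $\rho(V_iV_i^*)=\Phi_i^*(I)$. Replacing $Y$ by $Ye^{s\delta/2}$ multiplies the range of $V_i$ by $e^{s\widehat\delta/2}$. This proves the formula for $g_s$.

Part (b) follows from Lemma 2.2(a) by polarization. The same lemma gives $\mathrm{tr}(\widehat UP_i'(0))=\mathbf B_{P_i}(\widehat U,\widehat\delta)$, and hence $g_0'=\mathbf H\delta$.

For (c), suppose $\mathbf H(U,U)=0$. By Lemma 2.2(c), $s\mapsto F(sU)$ is affine. It is bounded below, so $\langle g,U\rangle=0$. ∎

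## B Missing Details for Section 4

*Proof of Lemma 4.2.* Write $R=\mathrm{osc}(\delta)$ and $\Gamma=\|g\|_1$, so that $t\le\frac14$ and $tR\le\frac14$. By Lemma 2.2(c), every function $\varphi$ used below satisfies
$$\varphi''(s)\le e^{1/4}\varphi''(0)\qquad\text{for }0\le s\le t. \tag{B.1}$$

**Part (a).** By Taylor's theorem and (B.1),
$$F(t\delta)\le-t\lambda^2+\tfrac12t^2e^{1/4}\lambda^2\le-t\lambda^2/2 .$$

**Part (b), the auxiliary gradient.** Let $\Pi_k(s)$ project onto $e^{s\delta/2}\,\mathrm{range}(\Pi_k)$, and put
$$b_s=\sum_k\beta_k\Pi_k(s)-\gamma_nI .$$
By (4.1), $b_0=-g$ and $b_0'=\mathbf K\delta$. The projections $\Pi_k(s)$ are nested and have rank $k$. So the spectrum of $b_s$ does not depend on $s$, and
$$\|b_t\|_1=\Gamma. \tag{B.2}$$

The matrix $N=(I-\Pi_k(s))\,\delta\,\Pi_k(s)$ has rank at most $\min\{k,n-k\}$. It is unchanged when $\delta$ is shifted by a multiple of $I$, so its spectral norm is at most $R/2$. By Lemma 2.2(a), $\|\Pi_k'(s)\|_1\le\frac R2\min\{k,n-k\}$.

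Next,
$$\Gamma=\int_0^\infty\#\{j:\gamma_j>u\}\,du+\int_{-\infty}^0\#\{j:\gamma_j<u\}\,du .$$
For $u\in(\gamma_k,\gamma_{k+1})$ the integrand is $k$ or $n-k$. Thus $\sum_k\beta_k\min\{k,n-k\}\le\Gamma$, and
$$\|b_t-b_0\|_1\le tR\,\Gamma/2\le\Gamma/8. \tag{B.3}$$

**Part (b), the total gradient.** Let $G_s=g_s+b_s$ and $w=-g+e$. Then $G_0=0$ and $G_0'=(\mathbf H+\mathbf K)\delta=w$.

Apply Lemma 2.2(b) to every $P_i(s)$ and every $\Pi_k(s)$. Since $C$ and $I$ commute with $\delta$, we obtain
$$G_s''=\tfrac14[\delta,[\delta,G_s]]+E_s .$$
Here $E_s$ collects the terms $NN^*-N^*N$, with weights $r_i$ and $\beta_k$, and with $\rho$ applied to those coming from the $P_i$. Each term has trace norm at most $2\varphi''(s)$. The weighted sum of the values $\varphi''(0)$ is $(\mathbf H+\mathbf K)(\delta,\delta)\le\lambda^2$. By (B.1) and (2.1),
$$\|E_s\|_1\le2e^{1/4}\lambda^2\le e^{1/4}R\,\Gamma .$$

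Let $\xi=\max_{0\le s\le t}\|G_s-sw\|_1$. Taylor's theorem and (2.1) give
$$\xi\le\frac{t^2}2\Big(\frac{R^2}4\big(t\|w\|_1+\xi\big)+e^{1/4}R\,\Gamma\Big)\le\frac{t\|w\|_1+\xi}{128}+\frac{t\Gamma}6 .$$
Since $\|w\|_1\le\Gamma+\|e\|_1$, this implies $\xi\le t\Gamma/4+t\|e\|_1$.

**Part (b), conclusion.** Using $w=b_0+e$, write
$$g_t=G_t-b_t=-(1-t)\,b_t+t\,(b_0-b_t)+te+(G_t-tw).$$
By (B.2), (B.3) and the bound on $\xi$,
$$\|g_t\|_1\le\big(1-t+\tfrac t8+\tfrac t4\big)\Gamma+2t\|e\|_1\le(1-t/2)\Gamma+2t\|e\|_1 . \qquad ∎$$

## C Missing Details for Section 5

*Proof of Lemma 5.1.* We must show that $F(U)\ge-4n\lambda^2$ for every $U\in\mathcal S$. Write $U=a_0I+\sum_{l=1}^qa_lS_l$ as in Lemma 3.2. The term $a_0I$ does not affect $F$.

The $S_l$ commute. So the mixed second derivatives of $a\mapsto F(\sum_la_lS_l)$ are the values $\mathbf H(S_l,S_{l'})$ at other points, and these are non-negative by (3.1). Hence $F(U)\ge\sum_lF(a_lS_l)$. It suffices to prove $F(aS)\ge-4\lambda^2$ for a projection $S$ and $a\ge0$.

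Take $Z$ from Lemma 3.1, with mean $y$ and variance $\sigma^2$. The Cauchy–Schwarz inequality for $\mathbf H$ gives $y^2\le\lambda^2\sigma^2$. There are three cases.

- If $y\le0$, then $F(aS)\ge0$ by convexity.
- If $0<y<\sigma^2$, put $v=y/\sigma^2$. Lemma 2.2(c) gives $F(aS)\ge-ya+\sigma^2(a-1+e^{-a})$. The minimum of the right side is $-\sigma^2\big(v+(1-v)\log(1-v)\big)\ge-\sigma^2v^2\ge-\lambda^2$.
- If $y>0$ and $y\ge\sigma^2$, then $y\le\lambda^2$. So $\Pr[Z\ne0]\le\mathbb EZ^2=\sigma^2+y^2\le2\lambda^2$. Therefore $F(aS)\ge\log\Pr[Z=0]\ge\log(1-2\lambda^2)\ge-4\lambda^2$. ∎

## D Missing Details for Section 6

*Proof of Proposition 6.1.* The matrix $T(X)$ is diagonal, with entries $\tau_j=X_{jj}+M^2X_{j+1,j+1}$ for $j<n$, and $\tau_n=X_{nn}$. Put $p_j=M^2X_{j+1,j+1}/\tau_j$ and $p_0=p_n=0$.

We have $g=Y^*WY-I$, where $W=T^*(T(X)^{-1})$ is diagonal. So $\Xi=W^{1/2}XW^{1/2}-I$ has the same spectrum as $g$. Its diagonal entries are $p_{j-1}-p_j$, and the first $j$ of them sum to $-p_j$. Thus $p_j\le\varepsilon/2$ by (2.1), and
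$$\frac{X_{j+1,j+1}}{X_{jj}}=\frac{p_j}{(1-p_j)M^2}\le\frac\varepsilon{M^2}.$$
This proves the first inequality.

Since $\Xi$ has spectral norm at most $1/2$, the matrix $X$ is within a factor $3$ of its diagonal part in the semidefinite order. So its sorted log-eigenvalues are within $\log 3$ of the numbers $\log X_{jj}$. These numbers are spaced at least $\log(M^2/\varepsilon)$ apart, which proves the second inequality. ∎

*Proof of Proposition 6.2.* Let $k=n/3$ and $L=C_b\log n$, for a large constant $C_b$. The matrix is block diagonal with $k$ blocks of size $3\times3$. Block $j$ has rows
$$(\tfrac12,\tfrac12,e^{\zeta_j}),\qquad(\tfrac12,\tfrac12,e^{\zeta_j+L}),\qquad(\tfrac12,\tfrac12,e^{\zeta_j+L}),\qquad\text{where }\zeta_j=-3-j/k .$$
By symmetry, Newton steps keep the first two coordinates $x_1,x_2$ of each block equal. In the variable $z_j=\zeta_j+x_3-x_1$, the objective of the block is, up to a constant,
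$$\phi(z)=\log(1+e^z)+2\log(1+e^{z+L})-z .$$
Its minimizer lies in $[-2L,-L]$, so the scaling factors are polynomially bounded. A step replaces every $z_j$ by $z_j-t\psi(z_j)$, where $\psi=\phi'/\phi''$. It moves each $z_j$ by at most $2b$.

On the interval $\mathcal I=[-L/4,-3]$, for large $L$, direct evaluation gives
$$\phi'\ge0.9,\qquad \phi''\le0.05,\qquad \phi'''\ge0.85\,\phi''.$$
Hence $\psi>0$ and $(\log\psi)'\le-\frac12$ on $\mathcal I$.

Let $\tau_j$ be the first time at which $z_j<-L/4$. We claim that $\tau_j\ge\tau_{j+1}+1$. The distance $w=z_j-z_{j+1}$ starts at $1/k$. Consider a step that begins with both points in $\mathcal I$, and moves $z_{j+1}$ left by $u\le2b$. It moves $z_j$ left by at most $ue^{-w/2}$. So $w$ increases by at least
$$u(1-e^{-w/2})\ge\frac{uw}{2+w}.$$
While $w\le2b$, this multiplies $w$ by at least $2^{u/(2+2b)}$.

By time $\tau_{j+1}-1$, the point $z_{j+1}$ has moved at least $L/4-4-2b$. For $C_b$ large enough, this forces $w>2b$. So $z_j$ is still in $\mathcal I$ at time $\tau_{j+1}$, which proves the claim.

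It follows that $\tau_1\ge k$. Before time $\tau_1$, the gradient has a coordinate equal to $\phi'(z_1)\ge0.9$. ∎
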